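# THE PRICE OF AN UNKNOWN METRIC FOR DISTRIBUTED FAIR k-CENTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In one-round fair $k$-center, workers send subsets of their points to a coordinator, which selects at most $k$ centers under quotas on $m$ groups. Known summaries can be built without the optimal radius or the quotas, but they need the metric. We ask how much a worker must send if the features are weighted only after the messages arrive. For every fixed number $d$ of features, we determine the answer up to logarithmic factors. It is $mk^{\gamma_d}$ point records, where

$$\gamma_1=1,\qquad \gamma_d=1+\max_{0<t<d}\frac{\gamma_t\,\gamma_{d-t}}{\gamma_t+\gamma_{d-t}}. \tag{1}$$

These exponents begin $1,\frac32,\frac85,\frac74,\frac{55}{31},\frac{47}{26}$ and stay below 2. A deterministic polynomial-time summary of this size gives a $(3+\varepsilon)$-approximation for all weightings at once, and $o(mk^{\gamma_d})$ records give no finite ratio. The same exponent governs unknown combinations of $d$ general metrics. For an arbitrary unknown norm, the cost rises to $mk^{\Theta(d)}$.

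## 1 INTRODUCTION

Data-summarization fair $k$-center represents a dataset $P=G_1\,\dot\cup\cdots\dot\cup\,G_m$ by at most $k_j$ points from each group $G_j$. It minimizes the largest distance from a point to its nearest representative. When $P$ is spread over $\ell$ workers, Anonymous (2027) obtains a $(7+\varepsilon)$-approximation by having each worker send $k$ farthest-first points per group. Finer summaries, still linear in $k$, give $3+\varepsilon$ in bounded doubling dimension.

These summaries depend on neither the optimal radius nor the individual quotas. They do depend on the metric, which is often a modeling choice. The experiments of Anonymous (2027) show this twice. The Adult dataset has six features with no canonical relative scale, and one algorithm selects centers under $\ell_2$ but is scored under $\ell_1$. Can the choice of metric be postponed until after the only round of communication?

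It is not obvious that any size independent of $|P|$ suffices, since infinitely many weightings must be served and each may emphasize different points. Clustering each coordinate separately and keeping one point per product cell does work, at a cost of about $k^d$ points. We show that the true cost is subquadratic in $k$ in every fixed dimension, and that it is $k^{3/2}$ already in the plane.

### 1.1 Related Work

**Fair center selection.** The sequential problem has 3-approximations (Chen et al., 2016; Jones et al., 2020), and a smaller factor is NP-hard in general metrics (Thejaswi, 2026). Distributed algorithms are given by Chiplunkar et al. (2020), Gan et al. (2023), Wu et al. (2024), and Anonymous (2027). All give the metric to the workers. We take the group-wise summaries and the coordinator's flow test from Anonymous (2027).

**One summary for many objectives.** The kernels of Agarwal et al. (2004) preserve every directional width, and so handle all norms when $k=1$. Braverman et al. (2019) preserve all ordered weighted objectives under one fixed metric. Geraci & Pellegrini (2007) use farthest-first clustering for similarity search with weights supplied at query time. Chakrabarty et al. (2025) seek one clustering for several given metrics, whereas our coordinator may choose new centers for each metric.

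**Projective clustering.** A very eccentric norm turns balls into parallel slabs. Two unrestricted slabs in $\mathbb R^3$ admit no small coreset (Har-Peled, 2004). The coresets of Edwards & Varadarajan (2005) and Tukan et al. (2022) need bounded integer coordinates and have size bounds at least exponential in $k$. Our bounds are polynomial in $k$ and independent of the coordinates.

### 1.2 Contributions

Throughout, $d$ is fixed and hidden constants may depend on it.

- **Unknown weights.** We give a deterministic one-round $(3+\varepsilon)$-approximation for all monotone norms simultaneously. Each worker sends $O_\varepsilon(mk^{\gamma_d}\log^{2d}(2k))$ records (Theorem 1).
- **Communication lower bound.** Every finite ratio requires $\Omega(mk^{\gamma_d})$ records per worker when $m\le k/2$, even with randomization (Theorem 2).
- **Extension to other metrics.** For $d$ general metrics, $O(mk^{\gamma_d+\eta})$ records give a constant ratio (Theorem 3). For arbitrary norms and $d\ge2$, the optimal exponent lies between $\max\{\frac74,\frac{d+1}2\}$ and $d$, and hence strictly exceeds $\gamma_d$ (Theorem 4).

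## 2 PRELIMINARIES

A record consists of a position in $\mathbb R^d$ and a group label. Different records may share a position. A set $C\subseteq P$ is *feasible* if $|C\cap G_j|\le k_j$ for all $j$, where $\sum_jk_j=k$. Given a norm, $r^*$ is the minimum of $\max_{p\in P}\operatorname{dist}(p,C)$ over feasible $C$. We assume $r^*<\infty$.

A norm is *monotone* if $\|x\|\le\|y\|$ whenever $|x_t|\le|y_t|$ for all $t$. Every weighted $\ell_q$ norm $\|(w_1x_1,\dots,w_dx_d)\|_q$ with positive weights is monotone.

**Definition 1 (Metric-oblivious protocol).** Fix a family $\mathcal F$ of norms. Worker $i$ holds $P_i$ and sends one subset of it. The coordinator then learns a norm in $\mathcal F$ and returns a feasible subset of the received records. The ratio is measured against $r^*$ for that norm.

**Definition 2 (Summary).** Let $\Delta_k(A)$ be the least $\Delta$ such that $A$ can be partitioned into at most $k$ parts of diameter at most $\Delta$. A set $S\subseteq A$ is a *$\beta$-summary* for $\mathcal F$ if $\operatorname{dist}(p,S)\le\beta\Delta_k(A)$ for every $p\in A$ and every norm in $\mathcal F$.

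Note that $\Delta_k(A)\le2r^*$ for every $A\subseteq P$.

The sequence (1) is nondecreasing. Induction with $xy/(x+y)\le(x+y)/4$ gives $\gamma_d\le2-1/d$. Since $\gamma_{2d}\ge1+\gamma_d/2$, equality holds when $d$ is a power of two.

## 3 A (3+ε)-APPROXIMATION UNDER UNKNOWN WEIGHTS

Each worker first summarizes each of its groups. Once the norm is known, the coordinator selects centers from the union of the summaries by maximum flow.

### 3.1 Local computation

**Key idea.** A worker tries every relevant shape of axis-parallel box. When a greedy procedure covers the group with at most $k$ translates of a box, the worker extends its summary to a fine net for that shape. All shapes share one summary. The main task is to show that they rarely need new points.

> **Algorithm 1: Local Summary Construction**
>
> **Input:** A local group $A=P_i\cap G_j$, the value $k$, and $\delta>0$
>
> 1. Set $S\leftarrow\emptyset$.
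> 2. For every vector $\rho$ with $\rho_t\in\{|x_t-y_t|:x,y\in A\}$ for all $t\in[d]$:
>    - Let $B=\prod_t[-\rho_t,\rho_t]$.
>    - Compute a maximal $Z\subseteq A$ with $x-y\notin B$ for all distinct $x,y\in Z$.
>    - If $|Z|\le k$, scan $A$. Whenever $p\notin S+\delta B$, add $p$ to $S$ and set $\rho(p)\leftarrow\rho$.
> 3. Send $S$.

**Lemma 1 (Local covering).** *The set $S$ is a $d\delta$-summary for all monotone norms.*

*Proof.* Fix a monotone norm and a partition attaining $\Delta=\Delta_k(A)$. Let $\rho_t$ be the largest difference in coordinate $t$ between two points of the same part. For this $\rho$, the set $Z$ has at most one point per part. The scan therefore runs and ensures $A\subseteq S+\delta B$. Monotonicity gives $\|\rho_te_t\|\le\Delta$, so every vector of $B$ has norm at most $d\Delta$. ∎

To bound $|S|$, we pass to a combinatorial structure.

**Definition 3 ($K$-system).** Let $X$ be a finite set with $d$ chains of partitions. Chain $t$ has a partition $\Pi_{t,a}$ for each *level* $a$ in a totally ordered set, and higher levels refine lower ones. Each item $p\in X$ is assigned levels $a_1(p),\dots,a_d(p)$. For $I\subseteq[d]$, let $\Pi_I(p)$ be the common refinement of the partitions $\Pi_{t,a_t(p)}$ with $t\in I$, and let $\Pi(p)=\Pi_{[d]}(p)$. For real $K\ge1$, this structure is a *$K$-system of dimension $d$* if:

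- **(S1)** every $\Pi(p)$ has at most $K$ classes;
- **(S2)** any two distinct items $p,q$ are separated by $\Pi(p)$ or by $\Pi(q)$.

Write $p\approx_tq$ if $p$ and $q$ share a class of chain $t$ at level $\max\{a_t(p),a_t(q)\}$. The system is *coherent* if $p\approx_tq$ implies $a_t(p)=a_t(q)$.

Condition (S2) says that distinct items cannot satisfy $p\approx_tq$ for all $t$. Both conditions, and coherence, pass to subsets of $X$.

**Lemma 2 (Reduction to systems).** *If $\delta\le1$, then $S$ carries a $K$-system of dimension $d$ with $K=k(6/\delta)^d$.*

*Proof.* For $a\in\mathbb Z$, let $\Pi_{t,a}$ group the points by $\lfloor2^ax_t\rfloor$. If $\rho_t(p)>0$, let $a_t(p)$ be the least $a$ with $2^{-a}\le\delta\rho_t(p)$. Otherwise, take a level that separates all distinct values of coordinate $t$.

By maximality of $Z$, at most $k$ translates of the box of $p$ cover $A$. In each coordinate, a translate meets at most $4/\delta+2\le6/\delta$ grid intervals of level $a_t(p)$. This gives (S1). If $q$ entered $S$ before $p$, then $|p_t-q_t|>\delta\rho_t(p)$ for some $t$, so $\Pi(p)$ separates them. ∎

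**Lemma 3 (Coherence).** *Every $K$-system of dimension $d$ with $N$ items has a subset of at least $N/(1+\log_2N)^{2d}$ items that carries a coherent $K$-system of dimension $d$.*

*Proof.* It suffices to make one chain coherent while losing a factor of at most $(1+\log_2N)^2$. The chain has at most $N$ distinct partitions. Renumber them $1,2,\dots$, and write $a(p)$ for the level of $p$. All class sizes below are measured before any item is discarded.

For each $p$, define three numbers:

- $h(p)$ is such that the class of $p$ at level $a(p)$ has size in $[2^{h(p)},2^{h(p)+1})$;
- $e(p)$ is the last level at which the class of $p$ has size at least $2^{h(p)}$;
- $z(p)$ is the integer of largest 2-adic valuation in $[a(p),e(p)]$.

Keep a largest set of items that agree on $h(p)=h$ and on the valuation of $z(p)$. This loses at most the stated factor. Between two distinct integers of equal valuation lies an integer of larger valuation, and such an integer belongs to no kept interval. Hence, for kept items,

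$$z(q)<z(p)\ \Longrightarrow\ e(q)<a(p). \tag{2}$$

Let $b(p)$ be the minimum of $a(p')$ over kept items $p'$ that have $z(p')=z(p)$ and share the class of $p$ at level $z(p)$. Thus $b(p)\le a(p)\le z(p)$.

*Claim: if a kept item $q$ shares the class of $p$ at level $b(p)$, then $z(q)\ge z(p)$ and they share a class at level $z(p)$.*

Let $p'$ attain $b(p)$, and let $Q$ be the class of $p$ at level $b(p)=a(p')$. It contains $p'$, so $2^h\le|Q|<2^{h+1}$. As $q\in Q$, we have $e(q)\ge a(p')$, and (2) gives $z(q)\ge z(p')=z(p)$. At level $z(p)$, the classes of $p$ and $q$ therefore both have size at least $2^h$. Both lie inside $Q$, so they coincide. This proves the claim.

Now replace $a$ by $b$. Lowering levels preserves (S1). By the claim, a kept item separated from $p$ at level $a(p)$ is still separated from it at level $b(p)$, which preserves (S2). Finally, suppose $p$ and $q$ share a class at level $\max\{b(p),b(q)\}$. Applying the claim in both directions gives $z(p)=z(q)$ and a common class at that level. Hence $b(p)=b(q)$. ∎

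The next lemma produces the recurrence (1).

**Lemma 4 (Size of coherent systems).** *A coherent $K$-system of dimension $d$ has $O(K^{\gamma_d})$ items.*

*Proof.* We use induction on $d$. If $d=1$, the finest of the partitions $\Pi(p)$ separates all items, so $|X|\le K$. Let $d\ge2$ and $N=|X|$.

*Two items dominate a constant fraction.* There is a constant $T=T(d)\ge3$ such that any $T$ level vectors include three that form a weakly monotone sequence in every coordinate. To see this, sort by the first coordinate and apply the monotone subsequence theorem of Erdős & Szekeres (1935) to each other coordinate in turn.

We may assume $N\ge T$. Double counting gives at least $\binom N3/\binom T3$ such triples of items. Averaging over their two outer items yields $u,v\in X$ and a set $Y$ of $\Omega(N)$ items with

$$a_t(q)\le\max\{a_t(u),a_t(v)\}\qquad\text{for all }q\in Y,\ t\in[d].$$

*Rows and columns.* Let $I=\{t:a_t(u)\ge a_t(v)\}$ and $J=[d]\setminus I$. Call the classes of $\Pi_I(u)$ on $Y$ *rows*, and those of $\Pi_J(v)$ on $Y$ *columns*. There are at most $K$ of each.

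Items of one row satisfy $\approx_t$ for every $t\in I$, so (S2) holds within a row using only the chains in $J$. Likewise, (S2) holds within a column using only the chains in $I$. By coherence, the items of a column also have the same levels in $J$.

If $I$ or $J$ is empty, then the columns or the rows are singletons, and $|Y|\le K$. Assume both are nonempty, and fix $y\in[1,K]$. Call $q\in Y$ *poor* if $\Pi_J(q)$ cuts the row of $q$ into at most $y$ classes, and *rich* otherwise.

*Poor items.* The poor items of one row, with the chains in $J$, form a coherent $y$-system of dimension $|J|$.

*Rich items.* Let $q$ be rich, and let $q_1,\dots,q_x$ be rich items of its column that lie in distinct classes of $\Pi_I(q)$. Since $\Pi_I(u)$ refines $\Pi_I(q)$, their entire rows lie in distinct classes of $\Pi_I(q)$. Since $\Pi_J(q)=\Pi_J(q_s)$ for every $s$, the partition $\Pi_J(q)$ cuts each of these rows into more than $y$ classes. Thus $\Pi(q)$ has more than $xy$ classes, and $x<K/y$. The rich items of one column, with the chains in $I$, therefore form a coherent $(K/y)$-system of dimension $|I|$.

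By induction,

$$|Y|=O\big(K\,y^{\gamma_{|J|}}+K\,(K/y)^{\gamma_{|I|}}\big).$$

For $y=K^{\gamma_{|I|}/(\gamma_{|I|}+\gamma_{|J|})}$, both terms are at most $K^{\gamma_d}$ by (1). ∎

Lemmas 3 and 4 give $N=O(K^{\gamma_d}(1+\log N)^{2d})$ for every $K$-system. This forces $\log N=O(\log 2K)$, and so

$$N=O\big(K^{\gamma_d}\log^{2d}(2K)\big). \tag{3}$$

### 3.2 Coordinator computation

The coordinator runs the flow test of Anonymous (2027) on the union $\Phi$ of the received $\beta$-summaries.

> **Algorithm 2: Coordinator Computation**
>
> For $R\in\{\|u-v\|/2,\ \|u-v\|/(1+2\beta):u,v\in\Phi\}$ in increasing order:
>
> 1. Scanning $\Phi$ in a fixed order, build a maximal set $\Psi$ with pairwise distances greater than $2R$.
> 2. By maximum flow, try to assign each $u\in\Psi$ to a group that has a record of $\Phi$ within $(1+2\beta)R$ of $u$, using group $j$ at most $k_j$ times.
> 3. On success, return one such record for each $u\in\Psi$.

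**Lemma 5 (Correctness of the flow test).** *Algorithm 2 returns a feasible set of cost at most $(3+4\beta)r^*$.*

*Proof.* At $R=r^*$, distinct points of $\Psi$ have distinct nearest optimal centers. Each optimal center has a record of its own group in $\Phi$ within $2\beta r^*$. The assignment therefore exists.

The test at radius $R$ depends only on which candidate radii are at most $R$, so it succeeds for some candidate $R\le r^*$. The capacities ensure feasibility. Every input point is within $2\beta r^*+2R+(1+2\beta)R$ of a returned center. ∎

**Theorem 1.** *Let $\varepsilon\in(0,1]$, $\delta=\varepsilon/(4d)$, and $K=k(24d/\varepsilon)^d$. Algorithms 1 and 2 form a deterministic polynomial-time one-round protocol with ratio $3+\varepsilon$. The same messages serve every monotone norm and all quotas summing to $k$. Each worker sends $O(mK^{\gamma_d}\log^{2d}K)$ records.*

*Proof.* Lemmas 1 and 5, with $\beta=\varepsilon/4$, give the ratio. Lemma 2 and (3) give the size. Algorithm 1 takes $O(|A|^{2d+2})$ time, and Algorithm 2 solves $O(|\Phi|^2)$ flow problems. ∎

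**Extension to other metrics.** Appendix A replaces the coordinates by $d$ general metrics. Appendix B replaces boxes by parallelepipeds to handle all norms.

## 4 A MATCHING LOWER BOUND

**Key idea.** Take $s$ distant $s\times s$ grids in the plane, each much narrower and much taller than the one before. Under weights that make one grid square, every other grid collapses to its $s$ rows or its $s$ columns. So $O(s^2)$ centers suffice, yet each of the $s^3$ points is indispensable for some weighting. We apply this construction recursively.

**Definition 4 (Exposed set).** A set $X\subset\mathbb R^d$ is *$(K,\alpha)$-exposed* by $\mathcal F$ if, for every $p\in X$, there are a norm in $\mathcal F$ and a partition of $X$ into at most $K$ classes such that:

- $\{p\}$ is a class;
- every class has diameter at most 1;
- distinct classes are more than $\alpha$ apart.

**Lemma 6 (Large exposed sets).** *For all $K,\alpha\ge1$ and $q\in[1,\infty]$, some set of $\Omega(K^{\gamma_d})$ points is $(K,\alpha)$-exposed by the weighted $\ell_q$ norms. The hidden constant depends only on $d$.*

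*Proof.* We first build an $O(K)$-system with $\lceil K^{\gamma_d}\rceil$ items in which every $p$ is a singleton of $\Pi(p)$. For $d=1$, take $\lceil K\rceil$ singletons.

For $d\ge2$, let $d=d'+d''$ attain the maximum in (1), and put $g=\gamma_d-1<1$. Set $K'=K^{g/\gamma_{d'}}$ and $K''=K^{g/\gamma_{d''}}$, so that $K'K''=K$. Induction gives systems $X'$ and $X''$ for these parameters, each with $\lceil K^g\rceil$ items. Let $X$ consist of $\lceil K^{1-g}\rceil$ numbered blocks, each a copy of $X'\times X''$.

Each chain of $X'$ yields a chain on $X$ whose levels are pairs $(s,a)$, ordered lexicographically. At level $(s,a)$, different blocks are separated, and:

- a block before $s$ is partitioned by the $X'$-component;
- block $s$ is partitioned by the level-$a$ class of the $X'$-component;
- a block after $s$ is one class.

Chains of $X''$ are treated in the same way, with the order of the blocks reversed. Item $(x',x'')$ of block $s$ receives the levels $(s,a_t(x'))$ and $(s,a_t(x''))$.

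The partition of this item isolates it and cuts block $s$ into $O(K'K'')$ classes. It cuts every other block into $\lceil K^g\rceil$ classes. This is $O(K)$ classes in total, on at least $K^{1+g}$ items. Discarding surplus items completes the induction. Rescaling $K$, and using a single item for small $K$, gives a $K$-system with $N=\Omega(K^{\gamma_d})$ items.

To embed it, number the levels of each chain $1,2,\dots$. Let $c_{t,a}(p)\in\{0,\dots,N-1\}$ index the class of $p$ in $\Pi_{t,a}$. For large $W$, place $p$ at the point with coordinates $\sum_ac_{t,a}(p)W^{-a}$. Under the weights $w_t=W^{a_t(p)}$, the classes of $\Pi(p)$ have diameter at most $dN/(W-1)$ and mutual distance at least $1-N/(W-1)$. Take $W$ large and rescale the weights. ∎

**Lemma 7 (Exposure forces communication).** *Let $\ell\ge2$, $k_1=\dots=k_{m-1}=1$, and $k_m=k-m+1$. Suppose $X$ is $(k_m,\alpha)$-exposed by $\mathcal F$. Then every protocol that achieves ratio $\alpha$ with probability at least $2/3$ sends $\Omega(\ell m|X|)$ records in expectation on some input. If messages are arbitrary strings and any input record may be output, some worker needs $\Omega(m|X|)$ bits.*

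*Proof.* Suppose $m\ge2$. Give worker 1 the records $X\times[m-1]$. Fix one of them, $(p,j)$, and use the norm that exposes $p$. Give worker 2 a group-$m$ record at one position in each class other than $\{p\}$. Also give it one record of each group in $[m-1]\setminus\{j\}$, placed more than $\alpha$ from everything else.

Worker 2's records together with $(p,j)$ form a feasible solution of cost at most 1. A solution of cost at most $\alpha$ must select every remote record, which exhausts those groups. It must also select a record at $p$, and only $(p,j)$ remains available.

Worker 1's input does not depend on $(p,j)$, so it sends each of its records with probability at least $2/3$. The same argument applies to any worker holding this input. Giving the input to all workers proves the first claim.

For the second claim, give worker 1 an arbitrary subset of $X\times[m-1]$. A correct output contains $(p,j)$ exactly when worker 1 holds it. This solves the Index problem, whose randomized one-way complexity is linear in its length (Kremer et al., 1999).

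If $m=1$, both arguments apply with $X$ in place of $X\times[m-1]$ and with worker 2 empty. ∎

**Theorem 2.** *Let $\ell\ge2$, $1\le m\le k/2$, $q\in[1,\infty]$, and $\alpha\ge1$. Every metric-oblivious protocol for the weighted $\ell_q$ norms on $\mathbb R^d$ that achieves ratio $\alpha$ with probability at least $2/3$ sends $\Omega(\ell mk^{\gamma_d})$ records in expectation on some input. This holds even if the workers know the quotas, and the hidden constant depends only on $d$.*

*Proof.* Apply Lemma 6 with $K=k/2$, and then Lemma 7. ∎

The hard instances use weights of very different magnitudes, and this is necessary. If all weights lie in $[1,W]$, a worker can round them to powers of two and send the union of $O(\log^d(2W))$ ordinary summaries.

## 5 CONCLUSION

Postponing the choice of feature weights preserves the ratio $3+\varepsilon$ and changes the communication per worker from $mk$ to $\widetilde\Theta(mk^{\gamma_d})$. The upper and lower bounds meet because both split the features into two sets and balance the same two terms. We have not determined whether the logarithmic factors are needed, or the exact exponent for arbitrary norms. In the plane, that exponent lies between $7/4$ and 2.

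## A COMBINATIONS OF GENERAL METRICS

Suppose the records carry $d$ pseudometrics $\mu_1,\dots,\mu_d$, such as an image distance and a text distance. The coordinator will use $\|(\mu_1,\dots,\mu_d)\|$ for a monotone norm that the workers do not know.

**Theorem 3.** *For every $\eta\in(0,1)$, there is a deterministic polynomial-time one-round $O(d^2/\eta)$-approximation with $O_\eta(mk^{\gamma_d+\eta})$ records per worker.*

*Proof.* Mendel & Naor (2007) prove the following, with an absolute constant $c$. For $\theta\in(0,1)$, every $N$-point metric $\mu$ has a subset of at least $N^{1-\theta}$ points carrying an ultrametric $\nu$ with $\mu\le\nu\le L\mu$, where $L=c/\theta$.

Set $\theta=\eta/(8d)$. Run Algorithm 1 with $\delta=2L$ and with $\mu_t(x,y)$ in place of $|x_t-y_t|$. Lemmas 1 and 5 hold unchanged and give ratio $3+8dL$.

To bound $|S|$, add a tiny $\xi>0$ to all distances between distinct records of $S$, and apply the cited theorem to each metric in turn. At least $|S|^{1-d\theta}$ records remain, with ultrametrics $\nu_1,\dots,\nu_d$.

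The closed balls of $\nu_t$ form a chain of partitions. Assign to $p$ the partition of radius $L(2\rho_t(p)+\xi)$. The records are covered by $k$ sets of $\mu_t$-diameter at most $2\rho_t(p)$ for all $t$, so (S1) holds with $K=k$. Every record $q$ inserted before $p$ has $\mu_t(p,q)>2L\rho_t(p)$ for some $t$, which gives (S2) for small $\xi$. By (3), $|S|^{1-\eta/8}=O(k^{\gamma_d}\log^{2d}(2k))$, and the bound follows from $\gamma_d<2$. ∎

Theorem 2 applies to every ratio, so the exponent $\gamma_d$ cannot be lowered here either.

## B ARBITRARY NORMS

**Theorem 4.** *For the family of all norms on $\mathbb R^d$, there is a deterministic polynomial-time one-round $(3+\varepsilon)$-approximation with at most $m(k\lceil8d^2/\varepsilon\rceil)^d$ records per worker. Conversely, let $d,\ell\ge2$, $m\le k/2$, and $\eta>0$. Every finite ratio requires*

$$\Omega_\eta\big(mk^{\max\{7/4,\,(d+1)/2\}-\eta}\big)$$

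*records per worker, even for ellipsoidal norms.*

### B.1 Upper bound

Every finite set of vectors contains a basis of its span in which all its members have coefficients in $[-1,1]$. Indeed, a basis of maximum volume has this property by Cramer's rule. This is a barycentric spanner (Awerbuch & Kleinberg, 2008), and we use it twice.

Run Algorithm 1 with $\delta=\varepsilon/(4d)$ over all bodies $B=\sum_{t=1}^d[-1,1]v_t$ with $v_t\in A-A$.

*Covering.* Fix a norm and a partition attaining $\Delta_k(A)$. Take a barycentric spanner of the differences within parts, padded with zeros. Its body $B$ contains all these differences, and its vectors have norm at most $d\Delta_k(A)$. As in Lemma 1, $S$ is a $d\delta$-summary, and Lemma 5 gives the ratio.

*Size.* Suppose $q$ entered $S$ before $p$, and $p$ entered for the body $B$. Since $p-q\notin\delta B$, some linear functional $u$ has $|u|\le1$ on $B$ and $u(p-q)>\delta$. The set $u(A)$ is covered by $k$ intervals of length 2, and hence by $k\lceil2d/\delta\rceil$ intervals of length $\delta/d$.

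Choose one such functional for each pair, and take a barycentric spanner $u_1,\dots,u_r$ of them, where $r\le d$. If two points of $S$ shared a short interval under every $u_t$, all chosen functionals would differ on them by at most $\delta$. This contradicts the choice for that pair. Hence $|S|\le(k\lceil2d/\delta\rceil)^d$.

### B.2 The exponent (d+1)/2

By Lemma 7, it suffices to construct exposed sets. Suppose each $p\in X$ has a linear functional $u$ that takes at most $K$ values on $X$ and takes the value $u(p)$ only at $p$. Then the norms $(W^2u(x)^2+W^{-2}|x|^2)^{1/2}$, with $W$ large, make $X$ a $(K,\alpha)$-exposed set.

We use the trace construction of Pohoata (2026), which builds on Hunter et al. (2026), with a paraboloid in place of the parabola. Fix a totally real field $F\subset\mathbb R$ of large degree $D$, with ring of integers $\mathcal O$. Hidden constants now depend on $F$. Let $\mathcal O(s)$ be the set of elements of $\mathcal O$ whose conjugates all lie in $[-s,s]$. Then $|\mathcal O(s)|=\Theta(s^D)$.

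On $\mathcal O(s)^{d-1}\times\mathcal O(s^2)$, the integer $\operatorname{Tr}(y-x\cdot x)$ takes $O(s^2)$ values. A largest level set $X$ therefore has $\Omega(s^{(d+1)D-2})$ points.

For $p=(x_0,y_0)\in X$, the functional $u(x,y)=y-2x_0\cdot x$ takes $O(s^{2D})$ values on $X$. If $(x,y)\in X$ and $u(x,y)=u(p)$, subtracting the two traces gives $\operatorname{Tr}((x-x_0)\cdot(x-x_0))=0$. As $F$ is totally real, $x=x_0$, and then $y=y_0$. This gives the exponent $(d+1)/2-1/D$.

### B.3 The exponent 7/4 in the plane

We first build an exposed set with small coordinate projections, and then stack copies of it as in Section 4. View $\mathcal O^2$ as a lattice in $(\mathbb R^2)^D$, and write $w_\sigma$ for the component of $w$ under the embedding $\sigma$. Let $s$ be a large integer, and let $H$ be the set of the $\Theta(s^{6D})$ points $p\in\mathcal O^2$ with all $|p_\sigma|\le s^3$. For $p\in H$, the symmetric convex body

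$$Q_p=\{w:\ |w_\sigma|\le s\ \text{ and }\ |p_\sigma\cdot w_\sigma|\le s^2\ \text{ for all }\sigma\}$$

has volume $\Omega(1)$.

*Good points.* Fix a lattice point $w$ with all $|w_\sigma|\le2Ds$. The points $p\in H$ with $w\in2DQ_p$ lie in a product of strips of length $O(s^3)$ and width $O(\min\{s^3,s^2/|w_\sigma|\})$. These width bounds are $\Omega(1)$, so such points form a fraction $O(\prod_\sigma\min\{1,1/(s|w_\sigma|)\})$ of $H$.

Each unit cube holds $O(1)$ lattice points. Summing the fraction over $w$ therefore gives

$$O\Big(\Big(1+\sum_{r=1}^{O(s)}\frac{r}{sr}\Big)^D\Big)=O(1).$$

Thus $2DQ_p$ contains $O(1)$ lattice points for at least half of the points $p\in H$. Call these points *good*.

*A direction for each good point.* If $p$ is good, the first successive minimum of $Q_p$ is $\Omega(1)$. Minkowski's second theorem bounds the product of the successive minima by $O(1/\operatorname{vol}Q_p)$, so all of them are $O(1)$. Hence the lattice translates of $CQ_p$ cover the space, for a constant $C$.

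Apply this to a point whose $\sigma$-component is orthogonal to $p_\sigma$ and has length $2Cs$, for every $\sigma$. We obtain $v\in\mathcal O^2$ with

$$Cs\le|v_\sigma|\le3Cs\qquad\text{and}\qquad|p_\sigma\cdot v_\sigma|\le Cs^2\le s|v_\sigma|.$$

*Private lines.* Keep the good points with the most frequent value of the integer $\sum_\sigma|p_\sigma|^2$. There are $\Omega(s^{6D-6})$ of them. Suppose $p$ and $p+w$ are both kept and $w$ is parallel to $v$. Then $w\in Fv$, so $|p_\sigma\cdot w_\sigma|\le s|w_\sigma|$ for all $\sigma$. Consequently,

$$\sum_\sigma|w_\sigma|^2=-2\sum_\sigma p_\sigma\cdot w_\sigma\le2Ds\max_\sigma|w_\sigma|,$$

which implies $w\in2DQ_p$. The line $p+\mathbb Rv$ therefore contains $O(1)$ kept points.

A digraph of bounded out-degree has an independent set containing a constant fraction of its vertices. Hence there is a set $X_0$ of $\Omega(s^{6D-6})$ points, each alone on its own line. The functional $x\mapsto\det(v,x)$ takes $O(s^{4D})$ values on $X_0$, so each $p\in X_0$ is exposed with $O(s^{4D})$ classes by an ellipsoidal norm $\|\cdot\|_p$. Each coordinate takes only $O(s^{3D})$ values on $X_0$.

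*Stacking.* Let $M=\operatorname{diag}(W,1/W)$, where $W$ is chosen large after the norms $\|\cdot\|_p$ are fixed. Let $X$ be a union of sufficiently distant translates of $M^bX_0$, for $b=1,\dots,s^D$. For the image of $p$ in copy $b$, use the norm $\|M^{-b}x\|_p$.

Copy $b$ keeps its $O(s^{4D})$ classes. Partition each later copy by its first coordinate and each earlier copy by its second. For large $W$, these classes have diameter at most 1 and are more than $\alpha$ apart. There are $O(s^{4D}+s^D\cdot s^{3D})=O(s^{4D})$ classes in all, while $|X|=\Omega(s^{7D-6})$. This gives the exponent $7/4-3/(2D)$.

In both constructions, choose $D$ large in terms of $\eta$, and $s$ as large as possible subject to having at most $k/2$ classes. Lemma 7 then completes the proof of Theorem 4. ∎
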